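# Well-posedness of Optimization Problems with Variational Inequality Constraints after Small Translations of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a lower semicontinuous cost, bounded from below, over the solutions of a parametric variational inequality in a reflexive Banach space. The operator is the sum of a monotone hemicontinuous part, weakly continuous in the parameter, and a jointly demicontinuous part. We prove that every such problem with finite value becomes well-posed after an arbitrarily small constant translation of the inequality and an arbitrarily small Lipschitz perturbation of the cost. Well-posedness is generalized for a sequentially compact parameter space and strong for a complete metric one. Neither uniqueness nor well-posedness is required at the lower level. For the perturbed problem we obtain a Hölder estimate and an exact penalty, with optimal exponents. For monotone operators, bounded sets in reflexive spaces and costs uniformly equicontinuous in the state, we give a condition, sharp in separable spaces, under which a residual set of linear perturbations yields well-posedness.

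**Key words:** Variational inequality constraints, Approximating sequences, Strong and generalized well-posedness, Variational principles, Gap function, Exact penalty

## 1. Introduction

Let $E$ be a real reflexive Banach space, $K\subset E$ a nonempty closed convex set and $X$ a nonempty topological space of parameters. Given a cost $f$ and operators $A(x,\cdot)$ with values in $E^*$, we study the problem

$$\text{(OPVIC)}\qquad\begin{cases}\text{minimize } f(x,u)\text{ over }(x,u)\in X\times K\\ \text{subject to }\langle A(x,u),u-v\rangle\leqslant0\quad\forall v\in K.\end{cases}$$

Lignola and Morgan [14, Theorems 3.4 and 3.5] proved that a solvable problem with lower semicontinuous cost is generalized well-posed, and strongly well-posed if its solution is unique. They assume that $X$ is sequentially compact and that the family of inequalities is parametrically strongly well-posed. In infinite dimension they verify the second hypothesis under strong monotonicity or a similar growth condition.

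Later papers treat wider classes of constraints or approximating sequences, or give metric characterizations (Del Prete, Lignola and Morgan [5]; Fang, Hu and Huang [8]). As long as the data are fixed and the cost is arbitrary, there is little room to weaken the second hypothesis. For uniquely solvable inequalities over a compact metric space, it is equivalent to the generalized well-posedness of the problem with $f=0$.

Our purpose is to dispense with these hypotheses by an arbitrarily small change of the data. Under the continuity assumptions (A) and (F) below, Theorem 3.5 needs only one feasible point of finite cost, and it allows any complete metric space $X$. It gives existence, well-posedness, a rate of convergence and an exact penalty for the perturbed problem. The inequalities are merely translated, by vectors independent of $x$. They may remain nonmonotone, and for some parameters they may have no solution or many.

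The good perturbations may form a meager set. Theorem 3.7 gives a condition under which they are residual, for monotone operators, bounded sets and costs uniformly equicontinuous in $u$. Theorem 3.8 shows that this condition cannot be weakened in separable spaces.

The closest perturbation results known to us are those of Ioffe and Lucchetti [11] and of Gaumont, Kamburova and Revalski [9]. The first concern convex programs under linear and right-hand side perturbations. The second give generic well-posedness of two-level supinf problems whose constraint map is continuous and compact-valued. Our solution map need not be convex, continuous or compact-valued. Exact penalties with fractional powers were obtained by Luo et al. [16] for finite dimensional subanalytic data; see also [22] for the square root of the gap function.

Section 2 deals with the translated inequalities. Section 3 contains the theorems, examples showing their sharpness and an application to a penalty method. We stress that the conclusions concern the perturbed problem. Under our assumptions the original problem may be ill-posed (Example 3.11).

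## 2. Translated Variational Inequalities

Throughout the paper we assume:

**(A)** $A=B+C$, with $B:X\times K\to E^*$ and $C:X\times E\to E^*$. Each $B(x,\cdot)$ is monotone and hemicontinuous. If $x_n\to x$ and $u_n\to u$ in norm, then $C(x_n,u_n)\rightharpoonup C(x,u)$, and $B(x_n,v)\rightharpoonup B(x,v)$ for every $v\in K$.

Either part may vanish. We fix on $E$ an equivalent Gateaux differentiable norm (Lindenstrauss [15]). Its duality map $J$ is monotone and hemicontinuous, and $\langle Jv,v\rangle=\|v\|^2=\|Jv\|^2$.

We use two classical facts about a monotone hemicontinuous operator $F:K\to E^*$ (Baiocchi and Capelo [1]). By Minty's lemma, $w\in K$ solves its variational inequality if and only if $\langle F(v),w-v\rangle\leqslant0$ for all $v\in K$. A solution exists if $K$ is bounded, or if $\langle F(v),v-v_0\rangle/\|v\|\to+\infty$ as $\|v\|\to\infty$, for some $v_0\in K$.

DEFINITION 2.1. A *translation* is an element $y=(p,s)$ of $Y=E^*\times E$, normed by $\max\{\|p\|,\|s\|\}$. The translated inequality is posed on $K+s$, with operator

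$$A_y(x,u)=B(x,u-s)+C(x,u)-p.$$

Its gap function is

$$g_y(x,u)=\sup_{v\in K+s}\langle A_y(x,u),u-v\rangle$$

for $u\in K+s$, and $+\infty$ otherwise.

Thus $g_y\geqslant0$, and the solution set is $T_y(x)=\{u:g_y(x,u)=0\}$. For $B=0$ these are the usual perturbations in the theory of calmness for equilibrium constraints (see Gfrerer and Ye [10]).

PROPOSITION 2.2. *If $u_n\in T_{y_n}(x_n)$ and $(y_n,x_n,u_n)\to(y,x,u)$, then $u\in T_y(x)$.*

*Proof.* The points $w_n=u_n-s_n\in K$ converge to $w=u-s\in K$. For $v\in K$, monotonicity gives

$$\langle B(x_n,v)+C(x_n,u_n)-p_n,w_n-v\rangle\leqslant\langle A_{y_n}(x_n,u_n),w_n-v\rangle\leqslant0.$$

On the left, the first factor converges weakly and the second in norm. Hence $\langle B(x,v)+C(x,u)-p,w-v\rangle\leqslant0$. We conclude by Minty's lemma, applied to $B(x,\cdot)+C(x,u)-p$. □

The next result says that an approximate solution solves a nearby translated inequality exactly. It is a form of the Brøndsted–Rockafellar property [2]. The argument with the duality map goes back to Torralba; see Burachik and Svaiter [3].

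PROPOSITION 2.3. *If $g_y(x,u)\leqslant\varepsilon<\infty$, then $u\in T_{y'}(x)$ for some $y'$ with $\|y'-y\|\leqslant\sqrt\varepsilon$.*

*Proof.* Put $w_0=u-s$ and

$$F(v)=B(x,v)+C(x,u)-p+J(v-w_0),\qquad v\in K.$$

This operator is monotone and hemicontinuous, and

$$\langle F(v),v-w_0\rangle\geqslant\langle A_y(x,u),v-w_0\rangle+\|v-w_0\|^2\geqslant\|v-w_0\|^2-\varepsilon.$$

So its variational inequality has a solution $w$, and testing with $w_0$ gives $\|w-w_0\|\leqslant\sqrt\varepsilon$. Let $p'=p-J(w-w_0)$ and $s'=u-w$. Then $\|y'-y\|\leqslant\sqrt\varepsilon$, $u-s'=w$ and $A_{y'}(x,u)=F(w)$. Therefore $u\in T_{y'}(x)$. □

For the generic results we need a notion that involves the cost. In the rest of this section $K$ is bounded, with diameter $D$. Let $B_0:K\to E^*$ be monotone and hemicontinuous, and let $h:K\to\mathbb R$ be uniformly continuous. We write $h_q=h+\langle q,\cdot\rangle$, and we denote by $S(p)$ the solution set of the inequality defined by $B_0-p$. The map $S$ has nonempty values and is monotone:

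$$\langle p'-p,w-u\rangle\geqslant0\qquad\text{for }u\in S(p),\ w\in S(p').\tag{1}$$

DEFINITION 2.4. The pair $(B_0,h)$ is *robust* if, for all $p,q\in E^*$, $u\in S(p)$ and $\eta>0$, the open ball of radius $\eta$ about $p$ contains a nonempty open set $U$ such that

$$h_q(w)\leqslant h_q(u)+\eta\qquad\forall p'\in U,\ \forall w\in S(p').$$

The set $U$ need not contain $p$.

PROPOSITION 2.5. *The pair $(B_0,h)$ is robust in each of the following cases:*

(a) *for every $p$, the set $S(p)$ is a singleton, to which every sequence with gap tending to zero converges in norm;*

(b) *every $S(p)$ is a singleton and $h$ is weakly sequentially upper semicontinuous;*

(c) *$h$ is concave.*

*Proof.* Let $p_n\to p$ and $w_n\in S(p_n)$. In case (a), the gap of $w_n$ at $p$ is at most $D\|p_n-p\|$, so $w_n\to u$. In case (b), every weak cluster point of $(w_n)$ lies in $S(p)$ by Minty's lemma, so $w_n\rightharpoonup u$. In both cases $\limsup h_q(w_n)\leqslant h_q(u)$, and $U$ can be a small ball about $p$.

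For (c) we use the device of Kenderov [13]. By the Hahn–Banach theorem there is $c\in E^*$ with

$$h_q(w)\leqslant h_q(u)+\eta/2+\langle c,w-u\rangle\qquad\forall w\in K.$$

Fix $t>0$ with $t\|c\|<\eta$. If $w\in S(p-tc+r)$, then (1) gives $\langle c,w-u\rangle\leqslant D\|r\|/t$. Hence $U$ can be a small ball about $p-tc$. □

## 3. Well-posed OPVIC

From now on we also assume:

**(F)** $f:X\times E\to\mathbb R\cup\{+\infty\}$ is bounded from below and sequentially lower semicontinuous, $E$ carrying the norm topology.

Infinite values allow closed upper level constraints on $z=(x,u)$. We treat two cases together.

**(X1)** $X$ is sequentially compact. We put $N=E$ and $\pi(x,u)=u$.

**(X2)** $(X,d)$ is a complete metric space. We put $N=X\times E$, with the sum metric, and $\pi(z)=z$.

In both cases $\rho$ is the metric of $N$. We abbreviate $\rho(\pi(z),\pi(z'))$ to $\rho(z,z')$, and we regard a function $\psi$ on $N$ as a function of $z$.

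By the *bounded setting* we mean that $K$ is bounded and, under (X2), that $X$ is a closed bounded subset of a reflexive space $Z$. In this setting $\Psi$ denotes the dual of $E$ under (X1), and the dual of $Z\times E$ under (X2).

For $y\in Y$ and a Lipschitz function $\psi$ on $N$, the problem OPVIC$(y,\psi)$ consists in minimizing $f+\psi$ subject to $g_y=0$. Its value is $V(y,\psi)$. The original problem is OPVIC$(0,0)$.

DEFINITION 3.1. A sequence $(z_n)$ is *approximating* for OPVIC$(y,\psi)$ if $g_y(z_n)\to0$ and $\limsup\,(f+\psi)(z_n)\leqslant V(y,\psi)$.

DEFINITION 3.2. A problem with finite value is *generalized well-posed* if each approximating sequence has a subsequence converging to a solution. It is *strongly well-posed* if it has exactly one solution and all approximating sequences converge to it. The word *well-posed* will mean the first property under (X1) and the second under (X2).

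These are the notions of [14], with two changes. We do not include unique solvability of the inequalities in the definition. We also use an upper limit in place of a lower limit. This does not affect generalized well-posedness, and for strong well-posedness it is needed to exclude sequences alternating between the solution and another feasible point.

LEMMA 3.3. *Let $(z_n)$ be $\rho$-Cauchy, $y_n\to y$ and $g_{y_n}(z_n)\to0$. Then a subsequence, and under (X2) the whole sequence, converges to a point $z$ with $g_y(z)=0$. Consequently, a problem with finite value is well-posed if all its approximating sequences are $\rho$-Cauchy.*

*Proof.* The convergence follows from (X1) or (X2), and $g_y(z)=0$ follows from Propositions 2.3 and 2.2. For an approximating sequence, the limit is a solution by (F). Approximating sequences exist because the value is finite. Under (X2), alternating two solutions shows that they coincide. □

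A *gauge* is a nondecreasing function $\gamma:\mathbb R\to[0,\infty)$ which is positive exactly on $(0,\infty)$. In the next lemma, standard variational principles are applied to the perturbation and the unknown together. Their use on the parameters of a constrained problem goes back to Ekeland and Lebourg [7], and (2) is a strengthened form of the calmness of Clarke [4].

LEMMA 3.4. *Let $Y_0$ be a reflexive space and $0<\delta\leqslant1$. Let $\varphi:Y_0\times N\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, bounded from below and finite at $(y_0,\zeta_0)$. There exist a point $(\bar y,\bar\zeta)$, a number $\Lambda>0$, a $\delta$-Lipschitz function $\psi$ and a gauge $\gamma$ such that $\|\bar y-y_0\|\leqslant\delta$, $\varphi(\bar y,\bar\zeta)\leqslant\varphi(y_0,\zeta_0)+\delta$ and, for all $(y,\zeta)$,*

$$\varphi(y,\zeta)+\psi(\zeta)+\Lambda\|y-\bar y\|\geqslant\varphi(\bar y,\bar\zeta)+\psi(\bar\zeta)+\gamma(\rho(\zeta,\bar\zeta)).\tag{2}$$

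*One may require any one of the following:*

(i) *$\psi=\delta\rho(\cdot,\bar\zeta)$ and $\gamma(t)=\delta t/2$ for $t\geqslant0$;*

(ii) *$\psi$ is linear and $\|\psi\|\leqslant\delta$, provided that $N$ is a closed subset of a reflexive space and $\operatorname{dom}\varphi$ is bounded;*

(iii) *$\psi$ is as in* (ii) *and $\gamma(t)=\sigma t^2$ for $t\geqslant0$, with $\sigma>0$, provided that in addition both spaces are finite dimensional.*

*Proof.* Put $\Lambda_0=(\varphi(y_0,\zeta_0)-\inf\varphi+1)/\delta$.

(i) Apply Ekeland's principle [6] with the complete metric $\Lambda_0\|y-y'\|+\frac\delta2\rho(\zeta,\zeta')$. It gives a point with $\varphi(\bar y,\bar\zeta)+\Lambda_0\|\bar y-y_0\|\leqslant\varphi(y_0,\zeta_0)$ and

$$\varphi(y,\zeta)+\Lambda_0\|y-\bar y\|+\tfrac\delta2\rho(\zeta,\bar\zeta)\geqslant\varphi(\bar y,\bar\zeta)\qquad\forall(y,\zeta).$$

The first inequality gives the two bounds. Adding $\frac\delta2\rho(\zeta,\bar\zeta)$ to both sides of the second gives (2).

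(ii) We use Stegall's principle ([20]; see Phelps [18, Section 5]). It states that a proper lower semicontinuous function on a reflexive space, bounded from below and with bounded domain, has arbitrarily small linear perturbations for which all minimizing sequences converge to a unique minimizer.

Apply it to $\Phi(y,\zeta)=\varphi(y,\zeta)+\Lambda_0\|y-y_0\|$. Choose the functional $(\ell,\psi)$ so small that $\|\psi\|\leqslant\delta$ and its oscillation on $\operatorname{dom}\varphi$ is at most $\delta$. The minimizer satisfies $\Phi(\bar y,\bar\zeta)\leqslant\varphi(y_0,\zeta_0)+\delta$, which gives the two bounds. If $\mu$ is the minimum of $\Phi+\ell+\psi$, then

$$\gamma(t)=\min\Big\{1,\ \inf\{(\Phi+\ell+\psi)(y,\zeta)-\mu:\rho(\zeta,\bar\zeta)\geqslant t\}\Big\}$$

is a gauge, and (2) holds with $\Lambda=\Lambda_0+\|\ell\|$.

(iii) The conjugate $\Phi^*$ is convex and Lipschitz. By Alexandrov's theorem [19, Theorem 13.51], it has a second order expansion at almost every point $\xi$. At such a point there are $\bar w$ and $c>0$ such that, in a Euclidean norm,

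$$\Phi^*(\xi+r)\leqslant\Phi^*(\xi)+\langle r,\bar w\rangle+c|r|^2\qquad\forall r.$$

Fenchel's inequality with $r=(w-\bar w)/(2c)$ yields

$$\Phi(w)-\langle\xi,w\rangle\geqslant-\Phi^*(\xi)+|w-\bar w|^2/(4c).$$

The left side attains its infimum $-\Phi^*(\xi)$, necessarily at $\bar w$. Take $\xi=-(\ell,\psi)$ small, put $(\bar y,\bar\zeta)=\bar w$ and conclude as in (ii). □

We can now prove the main result.

THEOREM 3.5. *Assume* (A), (F) *and either* (X1) *or* (X2)*. Let $g_{y_0}(z_0)=0$, $f(z_0)<\infty$ and $0<\delta\leqslant1$. Then there are a translation $\bar y$ with $\|\bar y-y_0\|\leqslant\delta$ and a $\delta$-Lipschitz function $\psi$ on $N$ such that* OPVIC$(\bar y,\psi)$ *is well-posed.*

*This problem has a solution $\bar z$ with $f(\bar z)\leqslant f(z_0)+\delta$, and there are $\alpha>0$ and a gauge $\gamma$ such that*

$$(f+\psi)(z)+\alpha\sqrt{g_{\bar y}(z)}\geqslant V(\bar y,\psi)+\gamma(\rho(z,\bar z))\qquad\forall z\in X\times E.\tag{3}$$

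*One may require any one of the following:*

(i) *$\psi=\delta\rho(\cdot,\bar z)$ and $\gamma(t)=\delta t/2$ for $t\geqslant0$;*

(ii) *in the bounded setting, $\psi\in\Psi$ and $\|\psi\|\leqslant\delta$;*

(iii) *in the bounded setting with $\dim\Psi<\infty$, $\psi$ is as in* (ii) *and $\gamma(t)=\sigma t^2$ for $t\geqslant0$, with $\sigma>0$.*

*Proof.* For $\|y-y_0\|\leqslant2$ put

$$\varphi(y,\zeta)=\inf\{f(z):\pi(z)=\zeta,\ g_y(z)=0\},$$

and put $\varphi=+\infty$ elsewhere. By Lemma 3.3 and (F), $\varphi$ is lower semicontinuous, and the infimum is attained when it is finite. In the bounded setting, $\operatorname{dom}\varphi$ is bounded.

Apply Lemma 3.4 at $(y_0,\pi(z_0))$. Let $\bar z$ attain $\varphi(\bar y,\bar\zeta)$ and put $\bar V=(f+\psi)(\bar z)$. By (2), whenever $g_y(z)=0$ and $\|y-\bar y\|\leqslant1$,

$$(f+\psi)(z)+\Lambda\|y-\bar y\|\geqslant\bar V+\gamma(\rho(z,\bar z)).\tag{4}$$

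Taking $y=\bar y$ shows that $\bar z$ is a solution and that $\bar V=V(\bar y,\psi)$.

Suppose that $g_{\bar y}(z)\leqslant1$. By Proposition 2.3, the same point $z$ is feasible for some $y$ with $\|y-\bar y\|\leqslant\sqrt{g_{\bar y}(z)}$. So (4) gives (3) for every $\alpha\geqslant\Lambda$.

The function $f+\psi-\gamma(\rho(\cdot,\bar z))$ is bounded from below on $X\times(K+\bar s)$. Indeed, it majorizes $f$ in case (i), and $\pi$ is bounded on this set in the other cases. Hence, for large $\alpha$, (3) also holds where $g_{\bar y}(z)>1$.

By (3), every approximating sequence satisfies $\gamma(\rho(z_n,\bar z))\to0$, so $\rho(z_n,\bar z)\to0$. Lemma 3.3 completes the proof. □

In particular, a point with gap at most $\varepsilon$ and perturbed cost at most $V(\bar y,\psi)+\sqrt\varepsilon$ satisfies $\rho(z,\bar z)=O(\varepsilon^{1/2})$ in case (i), and $\rho(z,\bar z)=O(\varepsilon^{1/4})$ in case (iii).

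The set $K$ can be kept fixed under the following assumption.

**(U)** $f$ is finite on $X\times K$, and all the maps $f(x,\cdot)$ and $C(x,\cdot)$ have on $K$ a common nondecreasing modulus of uniform continuity $\omega$, with $\omega(0)=0$.

We write $p$ for the translation $(p,0)$ and put $\theta(\varepsilon)=\sqrt\varepsilon+\omega(\sqrt\varepsilon)$.

COROLLARY 3.6. *If* (U) *holds and $y_0=(p_0,0)$, then Theorem 3.5 holds with $\bar y=(\bar p,0)$ and with* (3) *replaced by the following estimate. For some $\Lambda>0$,*

$$\gamma\big(\rho(z,\bar z)-\sqrt\varepsilon\big)\leqslant(f+\psi)(z)-V(\bar p,\psi)+\Lambda\|p-\bar p\|+(\Lambda+1)\theta(\varepsilon)\tag{5}$$

*whenever $g_p(z)\leqslant\varepsilon$ and $\|p-\bar p\|+\theta(\varepsilon)\leqslant1$.*

*Proof.* Using $Y_0=E^*\times\{0\}$ in Lemma 3.4, we obtain (4) for the translations in this subspace. Let $g_p(x,u)\leqslant\varepsilon$ and take $(p',s')$ from Proposition 2.3. The point $w=u-s'\in K$ belongs to $T_{p''}(x)$, where $p''=p'+C(x,w)-C(x,u)$. Moreover,

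$$\|w-u\|\leqslant\sqrt\varepsilon,\qquad\|p''-p\|\leqslant\theta(\varepsilon),\qquad(f+\psi)(x,w)\leqslant(f+\psi)(x,u)+\theta(\varepsilon).$$

Applying (4) to $p''$ and $(x,w)$ gives (5). Well-posedness follows from (5) with $p=\bar p$ and from Lemma 3.3. □

We turn to the size of the set of good perturbations. Since the inequalities may have several solutions, we also consider the pessimistic value

$$W(p,\psi)=\inf_{x\in X}\ \sup_{u\in T_p(x)}(f+\psi)(x,u).$$

The category argument below follows the pattern of Ioffe and Zaslavski [12].

THEOREM 3.7. *In the bounded setting, assume* (A) *with $C=0$,* (F) *and* (U)*. Suppose that the pair $(A(x,\cdot),f(x,\cdot))$ is robust for every $x\in X$. Then, for all $(p,\psi)$ in a dense $G_\delta$ subset of $E^*\times\Psi$, the problem* OPVIC$(p,\psi)$ *is well-posed and $W(p,\psi)=V(p,\psi)$.*

*Proof.* We may put $f=+\infty$ outside $X\times K$. All the inequalities are solvable, so $V\leqslant W$ and both values are finite. Let

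$$\Sigma_\varepsilon(p,\psi)=\{z:g_p(z)\leqslant\varepsilon,\ (f+\psi)(z)\leqslant V(p,\psi)+\varepsilon\}.$$

Let $O_k$ be the interior of the set of $(p,\psi)$ for which $W-V\leqslant1/k$ and some $\Sigma_\varepsilon$, with $\varepsilon>0$, has $\rho$-diameter at most $1/k$. By Lemma 3.3, the conclusion holds on $\bigcap_kO_k$. By Baire's theorem, it remains to prove that $O_k$ is dense.

Fix $(p_0,\psi_0)$ and $0<\delta\leqslant1$. Apply Corollary 3.6, in case (ii), to the cost $f+\psi_0$. We obtain $\bar p$ and $\bar\psi$ within $\delta$ of $p_0$ and $\psi_0$, a solution $\bar z=(\bar x,\bar u)$ with value $\bar V$, and estimate (5) for $f+\bar\psi$. Choose $\eta>0$ with $4\eta\leqslant1/k$ and $5\eta<\gamma(1/(4k))$.

By robustness at $\bar x$, there is a nonempty open set $U$, within distance $\min\{\eta/\Lambda,\delta/2\}$ of $\bar p$, such that

$$(f+\bar\psi)(\bar x,w)\leqslant\bar V+\eta\qquad\forall p\in U,\ \forall w\in T_p(\bar x).$$

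Let $Q$ be an open ball about $\bar\psi$, of radius at most $\delta$, whose elements satisfy $|\psi-\bar\psi|\leqslant\eta$ on $X\times K$.

Take $(p,\psi)\in U\times Q$. The last inequality gives $W(p,\psi)\leqslant\bar V+2\eta$, and (5) with $\varepsilon=0$ gives $V(p,\psi)\geqslant\bar V-2\eta$. So $W-V\leqslant1/k$.

If $z\in\Sigma_\varepsilon(p,\psi)$, then $(f+\bar\psi)(z)\leqslant\bar V+3\eta+\varepsilon$. For small $\varepsilon$ the right side of (5) is therefore at most $5\eta$, and

$$\rho(z,\bar z)<\frac1{4k}+\sqrt\varepsilon\leqslant\frac1{2k}.$$

Thus $U\times Q\subset O_k$. Since $\delta$ is arbitrary, $O_k$ is dense. □

The perturbation need not restore the hypothesis of [14]. For example, let $X=K=[-1,1]$ and $A(x,u)=x$. Theorem 3.7 applies to every affine cost, although $T_p(p)=K$ whenever $|p|\leqslant1$.

Robustness is preserved when a constant is added to the operator. The next theorem shows that, for separable $E$, it is the weakest condition on the individual pairs that has this invariance and implies generic well-posedness.

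THEOREM 3.8. *Let $E$ be separable, $K$ bounded, and $(B_0,h)$ a pair as in Section 2 which is not robust. Then there is a closed bounded set $X\subset E^*\times\ell_2$ with the following property. For*

$$A((a,e),u)=B_0(u)-a,\qquad f((a,e),u)=h(u),$$

*the problem* OPVIC$(p,\psi)$ *fails to be generalized well-posed on a residual subset of a nonempty open subset of $E^*\times\Psi$.*

*Proof.* Let Definition 2.4 fail for $p_0$, $q$, $u_0\in S(p_0)$ and $\eta$. By Kenderov's theorem ([13]; see [18, Section 2]), a monotone map defined on the whole of a reflexive space is single-valued and norm upper semicontinuous at the points of a residual set. Let $G\subset E^*$ be this set for $S$.

The points $p$ for which $h_q$ exceeds $h_q(u_0)+\eta$ somewhere on $S(p)$ are dense in the ball of radius $\eta$ about $p_0$. Hence

$$h_q(S(p))\geqslant h_q(u_0)+\eta\qquad\text{for }p\in G,\ \|p-p_0\|<\eta.\tag{6}$$

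Let $(a_n)$ be dense in the open ball of radius $\eta/2$ about $0$ in $E^*$, and let $(e_n)$ be the canonical basis of $\ell_2$. Let $X$ consist of the points $x_n=(a_n,e_n)$.

Take $p\in\bigcap_n(G-a_n)$ with $\|p-p_0\|<\eta/2$. Take $\psi$ so close to $(0,q)$ that the two functionals differ by at most $\eta/2$ on $X\times K$. Since $T_p(x_n)=S(p+a_n)$, inequality (6) gives

$$V(p,\psi)\geqslant h_q(u_0)+\eta/2\geqslant(f+\psi)(x_n,u_0)\qquad\forall n.$$

Also $g_p(x_n,u_0)\leqslant D\|p+a_n-p_0\|$, which tends to zero along a subsequence. The corresponding subsequence of $((x_n,u_0))$ is approximating and has no cluster point. □

COROLLARY 3.9. *Under the other assumptions of Theorem 3.7, its conclusion holds if, for each $x$, the pair $(A(x,\cdot),f(x,\cdot))$ satisfies one of the conditions of Proposition 2.5.*

*If $E$ is separable and $h$ is uniformly continuous on $K$, then $h$ is concave if and only if the conclusion holds for $f(x,u)=h(u)$ on every nonempty closed convex subset of $K$, for all admissible $X$ and $A$.*

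*Proof.* Only the necessity of concavity remains. If $h$ is not concave, there are a segment $[u_1,u_2]\subset K$, a point $u_0$ in it and $q\in E^*$ such that $h_q(u_0)<h_q(u_1)=h_q(u_2)$. On this segment take $B_0=0$. Then $u_0\in S(0)$, whereas $S(p)$ is an endpoint for the dense set of $p$ with $\langle p,u_2-u_1\rangle\ne0$. So the pair is not robust, and Theorem 3.8 applies. □

In the next three examples $B=0$, $y_0=0$, $\|y\|\leqslant1/10$ and $\psi$ is $\frac1{10}$-Lipschitz.

EXAMPLE 3.10. *The exponents in Theorem 3.5 are optimal.* Let $X=[-1,1]$, let $K$ be the unit disc of $\mathbb R^2$, and put $A=(-1,0)$ and $f(x,u)=x^2+\max\{u_2,-2\}$.

With $\nu=p+(1,0)$, the only solution of the translated inequality is $\bar u=s+\nu/|\nu|$. Let $(\bar x,\bar u)$ be optimal, and let $u^t$ be obtained by rotating $\bar u$ clockwise about $s$ through a small angle $t>0$. Then

$$g_y(\bar x,u^t)=|\nu|(1-\cos t)\leqslant t^2,\qquad(f+\psi)(\bar x,u^t)\leqslant V(y,\psi)-t/2.$$

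So no higher power of $g_y$ can replace the square root in (3), and the rate $\varepsilon^{1/2}$ cannot be improved. If $\psi$ is linear, the point $(\bar x+\sqrt{t/2},u^t)$ has gap at most $t^2$ and cost at most $V(y,\psi)$. So the rate $\varepsilon^{1/4}$ cannot be improved either.

EXAMPLE 3.11. *Theorem 3.5 is false if one of $\psi$, $p$, $s$ is forced to vanish, or if completeness is omitted from* (X2).

(a) Let $\psi=0$. If $X$ has two points and the data do not depend on $x$, the solution cannot be unique.

(b) Let $p=0$. Take for $X$ a single point and for $K$ the unit ball of $\ell_2$, with $A(u)=(u_n/n)_n$ and $f(u)=\big|\|u\|-\frac12\big|$. For each $s$ the only feasible point is $0$, while $(e_n/2)$ is an approximating sequence.

(c) Let $s=0$. Take $X=\{e_n:n\geqslant1\}\subset\ell_2$, $K=[0,1]$, $A=1$ and $f(e_n,u)=\max\{1-nu,0\}$. For each $p$ the feasible points are the points $(e_n,0)$, at which $f=1$. The sequence $((e_n,1/n))$ is approximating and has no cluster point.

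(d) If $X$ is not complete, take $x^*\notin X$ in its completion, $K=\{0\}$ and $f(x,u)=d(x,x^*)$. No perturbed problem has a solution.

EXAMPLE 3.12. *The good perturbations near zero may form a meager set, even for compact $X$ and monotone linear operators.* Let $X=\{0\}\cup\{1/n:n\geqslant1\}$, with $K$ and $f$ as in Example 3.11(b), and put

$$A(0,u)=u,\qquad A(1/n,u)=u-\langle u,e_n\rangle e_n.$$

Suppose that all the coordinates $p_n$ of $p$ are nonzero, which is a residual condition. Then $T_y(0)=\{p\}$. The operator $A(1/n,\cdot)-p$ never vanishes, so $T_y(1/n)$ lies on the boundary of $K+s$. Hence $f\geqslant4/10$ on the feasible set.

At $z_n=(1/n,p+e_n/2)$ we have $f(z_n)\leqslant1/10$ and $g_y(z_n)\leqslant2|p_n|\to0$. The oscillation of $\psi$ on $X\times(K+s)$ is at most $3/10$. Thus $(z_n)$ is approximating, and it has no cluster point.

EXAMPLE 3.13. We close with the penalty method of Marcotte and Zhu [17], also considered in [14]. Take $\bar y$ and $\psi$ from Theorem 3.5. By (3), the function $f+\psi+\alpha'\sqrt{g_{\bar y}}$ is an exact penalty for every $\alpha'>\alpha$: its minimizers are precisely the solutions of OPVIC$(\bar y,\psi)$.

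Now let $z_n$ minimize $f+\psi+n\,g_{\bar y}$ up to $1/n$. Its penalized cost is at most $V(\bar y,\psi)+1/n$, so (3) gives

$$\gamma(\rho(z_n,\bar z))\leqslant\frac1n+\alpha\sqrt{g_{\bar y}(z_n)}-n\,g_{\bar y}(z_n)\leqslant\frac{1+\alpha^2/4}{n}.$$

Hence $\rho(z_n,\bar z)\to0$, at the rate $O(1/n)$ in case (i) and $O(n^{-1/2})$ in case (iii).
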